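\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The price of a Value at Risk constraint in Bertrand insurance markets with endogenous capital}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Solvency II obliges insurers to hold capital against a 99.5\% Value at Risk. We ask how much this adds to premiums when $I$ companies first choose their capital, at interest rate $r$, and then compete in premiums. This is the two period game of Varga and \'Agoston, who studied its mixed equilibria numerically for two companies. We keep their normal approximation and their selection of the lowest second period premium. We allow a class of demand functions, and capital that is either continuous or has a sufficiently small unit. For every fixed $I$, the expected loading in every equilibrium stays bounded away from zero as $r\to0$. Moreover, its ratio to the cost-of-capital loading tends to infinity uniformly in $I$. For symmetric equilibria, which exist when capital has a unit, we prove matching upper bounds: the expected loading is
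\[
\exp\bigl(-I^{1+o(1)}\bigr)+r\,\bigl(\log(1/r)\bigr)^{1/2+o(1)} .
\]
In markets too thin to be served without capital, symmetric equilibria pass from positive profit and certain supply to zero profit and possible market failure at $I=(\log(1/r))^{1+o(1)}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Under the Solvency II directive, the capital and premium income of an insurer must cover a year's claims with probability 99.5\%. The usual actuarial account of what this costs the customer is the cost-of-capital principle: competition leaves a loading on the net premium that just pays the interest on the required capital. On this account the rule is almost free when capital is cheap.

The objective of this paper is to test that account in a market where capital is chosen strategically. We use the model of \citet{VA}. Companies choose capital in the first period and play a Bertrand game under a Value at Risk (VaR) constraint in the second, where the lowest equilibrium premium prevails. Varga and \'Agoston give conditions under which the duopoly has a pure equilibrium, and conditions under which it has none. They then compute mixed equilibria for twenty capital levels and find three types. In the first both companies earn a positive profit, and in the second only one does. In the third neither does, and with positive probability no insurance is offered. Their analysis leaves open how high the premium is in such equilibria, what decides the type, and whether more competitors remove the anomalies.

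Several explanations of positive loadings under price competition are known. \citet{Polborn} and \citet{Wambach} rely on risk aversion, and \citet{Dastidar} on convex costs with an obligation to serve. \citet{Dutang} study premium games under solvency constraints with given capital. That an earlier investment can soften price competition goes back to \citet{KS}. \citet{SK} apply this idea to the capital requirements of banks, and \citet{CD} to firms that must serve all demand. A VaR constraint differs from a capacity because it has economies of scale: a company with a large enough lead in capital takes the whole market. The first period is therefore closer to an entry game \citep{SS}, or to an all-pay auction in which near bids tie \citep{GKR}. Here, however, the number of winners and the size of the prize both depend on all the bids.

We prove three results for any number $I\ge2$ of companies. They assume the demand conditions of Section~\ref{sec:mod}, the lowest premium in the second period, and continuous or finely divisible capital.

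First, cheap capital does not make the constraint cheap (Theorem~\ref{th:low}). In every equilibrium, mixed and asymmetric ones included, the expected loading exceeds a positive number that depends on $I$ but not on the interest rate $r>0$. At $r=0$ the net premium is an equilibrium outcome, so there is a discontinuity like the one \citet{Diamond} found for search costs. Entry does not restore the cost-of-capital principle either. Whatever $I$ is, the loading is at least $(\log(1/r))^{1/2-o(1)}$ times the cost-of-capital loading as $r\to0$.

Second, these bounds have the right exponents (Theorem~\ref{th:up}). In symmetric equilibria the expected loading is $\exp(-I^{1+o(1)})+r(\log(1/r))^{1/2+o(1)}$.

Third, the type of equilibrium depends on how $I$ compares with $\log(1/r)$ (Theorem~\ref{th:type}). Somewhat below this threshold the market never fails, and symmetric equilibria are of the first type. Somewhat above it, in markets too thin to be served without capital, symmetric equilibria are of the third type. So potential competitors can cause market failure.

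Section~\ref{sec:mod} sets up the model and Section~\ref{sec:short} describes the second period. Section~\ref{sec:endog} contains the three theorems, and Section~\ref{sec:conc} concludes. The longest estimate is proved in the appendices.

\section{Model}\label{sec:mod}

Customers independently lose $K$ with probability $q$. Put $\sigma=\Phi^{-1}(0.995)\sqrt{q(1-q)}K$. Under the normal approximation, a company selling $n$ policies at premium $P\ge qK$ needs capital
\[
MCR(n,P)=\sigma\sqrt n-n(P-qK).
\]
The amount $n(P-qK)$ is its \emph{technical result}.

In the first period $I\ge 2$ risk neutral companies simultaneously choose their capital and pay interest on it at rate $r\in(0,1]$. Zero capital means staying out. In the second period the entrants observe all capital levels and quote premiums. Those with the lowest quote $P$ share the demand $D(P)$ equally and must serve it. A company that then has less capital than $MCR$ pays a prohibitive penalty.

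We measure premiums by the \emph{loading}
\[
x=(P-qK)\sqrt{D(P)}/\sigma .
\]
It is the fraction of the buffer $\sigma\sqrt{D(P)}$ of the whole market that customers pay for.

\medskip\noindent\textbf{Assumption on demand.} $D$ is continuous and nonincreasing on $[qK,\infty)$, $N=D(qK)>0$, and $(P-qK)D(P)\to0$ as $P\to\infty$. The loading is strictly increasing in $P$ until it reaches $1$, or everywhere if it never does. As a function of the loading, $w=\sqrt{D/N}$ satisfies $w(x)\ge1-\beta x$ for some $\beta\ge0$.
\medskip

Let $\bar x$ be the smaller of $1$ and the supremum of the loading. The market is \emph{thin} if $\bar x<1$. Then no premium allows it to be served without capital. The demand $D(P)=\alpha^2/P^2$ of \citet{VA} has $w(x)=1-\sigma x/\alpha$. It is thin when $\alpha<\sigma$, as in both of their payoff tables. Demand that is inelastic up to loading $1$ has $w\equiv1$.

From now on the unit of money is $\sigma\sqrt N$. At loading $x\in[0,\bar x)$ the total technical result is $xw(x)$, and each of $m$ companies sharing the market needs capital
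\[
R_m(x)=w(x)\Bigl(\frac1{\sqrt m}-\frac xm\Bigr)\le\frac1{\sqrt m}.
\]
This function is positive, continuous and strictly decreasing in $x$, and $R_1(x)\to0$ as $x\to\bar x$. Put $x_0=1/(4(1+\beta))<\bar x$ and $\theta_m=1/(2\sqrt m)$. For $x\le x_0$, $R_m(x)$ is strictly decreasing in $m$, and
\begin{equation}\label{eq:R}
R_m(x)\ge\frac{1-(1+\beta)x}{\sqrt m}\ge\frac3{4\sqrt m}>\theta_m,\qquad xw(x)\ge\frac x2 .
\end{equation}

\begin{remark}[Cost-of-capital loading]\label{re:coc}
If $m$ companies serve the market at loading $x$, they need total capital $w(x)(\sqrt m-x)$. They cover the interest on it exactly when $x\ge r\sqrt m/(1+r)$. For small $r$, the lowest loading at which the industry breaks even is therefore $r/(1+r)$.
\end{remark}

Let $\Pi$ be the larger of $1$ and the technical result of an unconstrained monopoly. Let $c_{\rm mon}\in[0,1)$ be the capital that this monopoly needs, and put
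\[
\kappa=\frac{1-c_{\rm mon}}4,\qquad c^\circ=\max\Bigl(\frac1{\sqrt2},\frac{1+c_{\rm mon}}2\Bigr)<1,\qquad t=3+\log\frac1r .
\]
The letter $a$ denotes positive constants that depend only on $D$, $q$ and $K$, and may change from line to line. We write $A\lesssim B$ for $A\le aB$.

\section{Short term equilibrium at the lowest premium}\label{sec:short}

Fix the capital levels $c=(c_1,\dots,c_I)\in[0,1]^I$. Capital $1$ suffices to serve everybody at the net premium, so more is useless. A group of $m$ companies is \emph{solvent at $x$} if each member has capital at least $R_m(x)$. Let $X=X(c)$ be the least $x\ge0$ at which some group is solvent, with $X=1$ if nobody has entered. The function $X$ is nonincreasing in each capital level. On $\{c\ne0\}$ it is uniformly continuous, being the minimum over $m$ of a continuous function of the $m$th largest capital.

The outcome of the second period is as follows. A sole entrant charges its most profitable admissible premium. With two or more entrants, let $G$ be the largest size of a group that is solvent at $X$. The $G$ companies with the most capital, with ties broken by lot, are the \emph{sellers}, and each earns $Xw(X)/G$. For $I=2$ this is the rule of \citet[Appendix D]{VA}, with premiums kept at or above $qK$.

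\begin{prop}\label{pr:ne}
Suppose that at least two companies have entered and all capital levels are below $1$. Then this outcome arises in a Nash equilibrium, and no lower premium can be charged without a penalty.
\end{prop}

\begin{proof}
The last statement is the definition of $X$. Let the sellers quote the premium $P$ with loading $X$, and let the others quote more. Undercutting is penalized. So is matching by a non-seller, since no group of size $G+1$ is solvent at $X$. If $G\ge2$, a seller who raises its quote sells nothing. If $G=1$ then $P>qK$. As in \citet{Blume}, let one rival quote uniformly on $(P,2P-qK]$. By quoting $P+\delta$ in this interval the seller earns at most $D(P)(P-qK+\delta)(1-\delta/(P-qK))\le D(P)(P-qK)$.
\end{proof}

We use the same rule at capital $1$, as a limiting case. Proposition~\ref{pr:basic}(d) shows that this level is never chosen.

\begin{prop}\label{pr:mono}
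Suppose that at least two companies have entered and company $i$ is a seller.
\begin{itemize}
\item[(a)] If $i$ strictly raises its capital, it is a seller whatever the lot, and $G$ does not increase.
\item[(b)] If $i$ lowers its capital but stays strictly above the smallest seller, it remains a seller, and $X$ and $G$ are unchanged.
\end{itemize}
\end{prop}

\begin{proof}
(a) Let $X'\le X$ and $G'$ be the new values. For $m>G$ the $m$th largest capital is unchanged, so $G'\le G$. Suppose that $i$ is not a seller after the change. The new sellers were solvent at $X'$ before it, so $X'=X$ and $G'=G$. Then $G$ rivals have more than the old capital of $i$, a contradiction.

(b) The old sellers are still solvent at $X$, and no group becomes solvent at a loading where it was not.
\end{proof}

The next proposition supplies the deviations that we use. For a list $b$ of rivals' capital levels, let $n_b(\theta)$ count the entries that are at least $\theta$. For $x\le x_0$, let $m(b,x)$ be the largest $m\ge1$ with $n_b(R_m(x))\ge m-1$. This is the size of the largest group that one more company could complete at $x$.

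\begin{prop}\label{pr:target}
Let $0<x\le x_0$, $X(b)>x$ and $m=m(b,x)$. A company with capital $R_m(x)$ earns at least $x/(2m)$ against $b$. If it has capital $R_m(x)$ or more, then so does every seller.
\end{prop}

\begin{proof}
This is clear if no rival has entered. Otherwise, a company with capital at least $R_m(x)$ completes a group that is solvent at $x$, so $X\le x$. Since $X(b)>x$, the company is a seller. Hence $G\le m$, and every seller has capital at least $R_G(X)\ge R_m(x)$. If the company has exactly $R_m(x)$, this forces $X=x$. Now use (\ref{eq:R}).
\end{proof}

Finally, let $Y(b)$ be the least $x\in[0,\bar x)$ such that $n_b(R_m(x))\ge m-1$ for some $m\ge2$, with $Y(b)=1$ if there is none. It is the lowest loading at which the rivals could share the market with a large company. We have
\begin{equation}\label{eq:XY}
X(c)\le Y(c_{-i})\qquad\text{if }c_i\ge\max_jc_j\ \text{ or }\ c_i\ge1/\sqrt2 ,
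\end{equation}
because in either case $i$ has enough capital to complete the group.

\section{Endogenous capital}\label{sec:endog}

In the first period each company chooses a multiple of a unit $h$ in $[0,1]$, where $1/h$ is an integer. The case $h=0$ stands for the whole interval. An \emph{equilibrium} is a Nash equilibrium of this game, in pure or mixed strategies. For $h>0$ a symmetric equilibrium exists \citep{Nash}. We do not prove existence for $h=0$, but our results apply to the equilibria of that case too.

Fix an equilibrium. Let $U_i(c)$ be the expected technical result of company $i$ with capital $c$. Let $v_i\ge0$ be its equilibrium profit, and let $S=\sum_i\E c_i$. A best reply $c$ satisfies $U_i(c)=v_i+rc$. For all $c\in[0,1]$,
\begin{equation}\label{eq:dev}
U_i(c)\le v_i+rc+\eta ,
\end{equation}
even if $i$ wins every lot. Here $\eta$ does not depend on the equilibrium, $\eta\to0$ as $h\to0$, and $\eta=0$ for $h=0$. To see this for $0<c<1$, compare $c$ with a slightly larger admissible capital, and use Proposition~\ref{pr:mono}(a) and the uniform continuity of $Xw(X)$. For $c\in\{0,1\}$ lots do not matter.

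\medskip\noindent\textbf{Assumption on the unit.} Either $h=0$, or $h$ is so small, given $I$ and $r$, that $h\le\kappa$, that $I\eta\le rt^{-4}$, and that raising one positive capital level by $h$ lowers $X$ by at most $x_0/3$.
\medskip

Let $Z$ be the loading that customers pay. We set $Z=1$ if no insurance is offered, or if the premium exceeds the first one with loading $1$. The quantity of interest is the \emph{expected loading}
\[
L=\E Z .
\]
We have $X\le Z$, with equality unless exactly one company enters. The total technical result is at most $\Pi Z$, so
\begin{equation}\label{eq:acc}
\sum_iv_i+rS\le\Pi L .
\end{equation}

Write $X_i=X(c_{-i})$ and $Y_i=Y(c_{-i})$, and let $O_i$ be the event that all rivals of $i$ stay out. Put
\[
u_i=v_i+2r,\qquad M=\min\bigl(I,\lceil500S^2\rceil+2\bigr).
\]
Let $T_i$ be the event that $n_{c_{-i}}(\theta_m)<m-1$ for all $m>M$. On $T_i$, by (\ref{eq:R}), groups of more than $M$ companies play no role at loadings up to $x_0$.

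\begin{prop}\label{pr:basic}
We have $\Pr(T_i)\ge1/2$. Moreover, for $0<x\le x_0$:
\begin{itemize}
\item[(a)] $\Pr(O_i)\le\Pr(Y_i>x)\le2u_i/x$;
\item[(b)] $\Pr(X_i>x)\le4M^2u_i/x$;
\item[(c)] $\Pr(Y_i>0)\le4M^3u_i/x_0$;
\item[(d)] at a best reply $c>c^\circ$, the part of $U_i(c)$ earned outside $O_i$ is at least $\kappa r$.
\end{itemize}
\end{prop}

\begin{proof}
If $M=I$, the event $T_i$ is certain. Otherwise let $m>M$. The count $n_{c_{-i}}(\theta_m)$ is a sum of independent indicators with mean at most $2S\sqrt m$. It reaches $m-1$ with probability at most
\[
\frac{(2S\sqrt m)^{m-1}}{(m-1)!}\le\Bigl(\frac{4eS}{\sqrt m}\Bigr)^{m-1}\le2^{1-m}.
\]
Summing over $m>M\ge2$ gives $\Pr(T_i)\ge1/2$.

By (\ref{eq:dev}), $U_i\le u_i$ everywhere. If $Y_i>x$, then $m(c_{-i},x)=1$, and $X_i>x$ because $R_{m+1}(x)<R_m(x)$. So Proposition~\ref{pr:target} gives (a). On $T_i$ we have $m(c_{-i},x)\le M$, and the same proposition gives
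\begin{equation}\label{eq:tame}
\Pr(X_i>x,\,T_i)\le\sum_{m\le M}\frac{2m}xU_i(R_m(x))\le\frac{2M^2u_i}x .
\end{equation}
By the inequality of \citet{Harris}, decreasing events in independent variables are positively correlated. The events $T_i$, $\{X_i>x\}$ and $\{Y_i>0\}$ are decreasing in the capital levels. This proves (b).

For (c), put $\gamma=x_0/M$. If $Y_i>0$, then $n_{c_{-i}}(1/\sqrt{m+1})<m$ for all $m\ge1$. For $m\le M$, (\ref{eq:R}) gives $R_m(\gamma)\ge(1-\frac1{4M})/\sqrt m\ge1/\sqrt{m+1}$. Thus $Y_i>0$ and $T_i$ together imply $X_i>\gamma$. Now apply the Harris inequality and (\ref{eq:tame}).

For (d), take an admissible capital in $(c_{\rm mon},c_{\rm mon}+\kappa]$. It earns as much as $c$ on $O_i$ and costs at least $\kappa r$ less.
\end{proof}

\subsection{A lower bound for all equilibria}

\begin{theorem}\label{th:low}
There is a constant $a$ such that, for all $I\ge2$ and $r\in(0,1]$, every equilibrium satisfies
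\[
L\ge\frac1a\Bigl(I^{-aI}+r\sqrt{\frac t{\log t}}\Bigr)\qquad\text{and}\qquad\max_iv_i\ge I^{-aI}-2r .
\]
\end{theorem}

At $r=0$ it is an equilibrium for all companies to hold capital $1$, and then $L=0$. By the theorem, this outcome is not a limit of equilibria with $r>0$ for any fixed $I$. The second term shows that $L/r\to\infty$ as $r\to0$, however $I$ varies. The simplest case already shows the mechanism and its size.

\begin{remark}[Inelastic duopoly]\label{re:duo}
Let $I=2$, $w\equiv1$, $h=0$ and $d=2-\sqrt2$. A sole entrant earns the same with any positive capital. For $0<x\le d$, capital $R_2(x)$ earns at least $x/2$ against any entrant with capital at most $1-x$, since then $X\ge x$ and the company is a seller. Capital above $1-d/4$ earns nothing against a rival with at least $1/\sqrt2=1-d/2$, and less than $d/4$ against any other entrant. So it is strictly dominated by $R_2(d/2)$. In equilibrium, capital $R_2(d/4)<0.634$ therefore earns at least $d/8>0.073$.

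For $r\le0.11$ both companies thus enter, and $L=v_1+v_2+rS$. Also $S\ge1-L$ by Remark~\ref{re:coc}. Hence every equilibrium has
\[
L\ge\frac{0.146-0.27r}{1+r}.
\]
At $r=6\%$ this is more than twice the cost-of-capital loading.
\end{remark}

With more companies we replace this dominance argument by a probabilistic one. A large company can pay for its capital only if the loading is sometimes positive. It would rather be small if a positive loading were much more likely without it. We show that these two facts keep the probability of a positive loading away from zero.

\begin{prop}\label{pr:low}
In every equilibrium $\max_iu_i\ge M^{-aM}$.
\end{prop}

\begin{proof}
Write $A\preceq B$ for $A\le M^aB$. Since $M\ge2$, this absorbs constants. Let $\bar c_j$ be the top of the support of company $j$. Let $y_j$ be the value of $X$ when the only positive capital is $\bar c_j$, with $y_j=1$ if $\bar c_j=0$.

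If all $\bar c_j<\theta_M$, then $X_i>x_0$ on $T_i$, and Proposition~\ref{pr:basic}(b) gives $u_i\succeq1$. So assume $\max_l\bar c_l\ge\theta_M$. Call $j$ \emph{leading} if $\bar c_j\ge\min(1/\sqrt2,\max_l\bar c_l)$. For such a company take best replies tending to $\bar c_j$. Outside $O_j$ they earn at most $X$. By continuity and (\ref{eq:XY}), these earnings have expectation at most $\E\min(y_j,Y_j)$ in the limit. Since $\bar c_j\ge\theta_M$,
\begin{equation}\label{eq:top}
u_j\preceq v_j+r\bar c_j\le\E\min(y_j,Y_j)+\Pi\Pr(O_j).
\end{equation}

\emph{Step 1: some leading company $i$ has $y_j\succeq1$ for all $j\ne i$.} If $\bar c_j\le c^\circ$, then $y_j$ is at least a positive constant. Suppose that $\bar c_j>c^\circ$, so that $j$ is leading. If $\Pr(O_j)=0$, then (\ref{eq:top}) and Proposition~\ref{pr:basic}(c) give
\[
u_j\preceq y_j\Pr(Y_j>0)\preceq y_ju_j .
\]
If $v_j=0$, then $u_j=2r$, and the same chain holds with Proposition~\ref{pr:basic}(d) in place of (\ref{eq:top}). Since $r>0$ we have $u_j>0$, so $y_j\succeq1$ in both cases.

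At most one company has both $v_j>0$ and $\Pr(O_j)>0$, because the latter forces its rivals' profits to be zero. Let $i$ be that company if it exists and has $\bar c_i>c^\circ$. Otherwise let $i$ be any leading company.

\emph{Step 2: no single rival matters much.} For $0<\delta<1$, (\ref{eq:top}) gives
\[
u_i\preceq\delta\Pr(Y_i>0)+\Pr(Y_i>\delta).
\]
By Proposition~\ref{pr:basic}(c), the first term can be absorbed on the left if $\delta=M^{-a}$ with $a$ large. We also take $\delta\le x_0$ and $\delta<y_j$ for all $j\ne i$. With $B=\{Y_i>\delta\}$ we obtain $u_i\preceq\Pr(B)$. In particular $\Pr(B)>0$.

For a rival $j$, let $B_j\supseteq B$ be the event that $Y>\delta$ for the list without $i$ and $j$. Almost surely no rival is solvent alone at $\delta$. A solvent group of $m\ge2$ rivals has at least $m-1$ members other than $j$. Hence $B_j$ implies $X_i>\delta$ almost surely, and Proposition~\ref{pr:basic}(b) gives
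\begin{equation}\label{eq:proj}
\Pr(B_j)\preceq u_i\preceq\Pr(B)\qquad\text{for all }j\ne i .
\end{equation}

\emph{Step 3: an event with property (\ref{eq:proj}) is not rare.} Let $\pi_j=\Pr(c_j\ge\theta_M)$. Then $\sum_j\pi_j\le\min(I,2S\sqrt M)\le M$. Let $J$ be the set of rivals with $\pi_j>1/2$, so that $k=|J|\le2M$. Put $f_0=\Pr(Y(c_J)>\delta)$. We claim that $f_0\ge M^{-ak}$. This is clear if $k=0$.

Otherwise, let $f$ and $f_j$ be the probabilities of $B$ and $B_j$ given the capital levels outside $J$. The event $B_j$ contains $B$ and does not depend on $c_j$. The Loomis--Whitney inequality for product measures \citep{LW,Finner} therefore gives $f^k\le f\prod_{j\in J}f_j$. Also $f\le f_0$ by monotonicity. Hence
\[
f\le f_0^{1/k}\cdot\frac1k\sum_{j\in J}f_j .
\]
Taking expectations and using (\ref{eq:proj}), we get $\Pr(B)\preceq f_0^{1/k}\Pr(B)$. This proves the claim.

All rivals outside $J$ have capital below $\theta_M$ with probability $\prod(1-\pi_j)\ge4^{-M}$. This event, $T_i$ and $\{Y(c_J)>\delta\}$ are decreasing, and by (\ref{eq:R}) they together imply $B$. The Harris inequality gives $\Pr(B)\ge\frac124^{-M}M^{-2aM}$. Finally $u_i\ge\delta\Pr(B)/2$ by Proposition~\ref{pr:basic}(a).
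\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
The bound on profit follows from Proposition~\ref{pr:low} and $M\le I$. Since $r\sqrt t\lesssim\sqrt r\le1$, we may assume $L<x_0/2$. Then $X\le x_0$ with probability at least $1/2$. A group that is solvent at $x_0$ holds total capital at least $3/4$, so $S\ge3/8$. By (\ref{eq:acc}), $u_i\le v_i+6rS\le6\Pi L$. Therefore
\[
L\gtrsim M^{-aM}\ge I^{-aI},\qquad L\gtrsim rS\gtrsim r\sqrt M .
\]
If $L\ge\sqrt r$ we are done. Otherwise the first inequality gives $M\log M\gtrsim t$, so $M\gtrsim t/\log t$. The second then gives $L\gtrsim r\sqrt{t/\log t}$.
\end{proof}

\subsection{A matching upper bound for symmetric equilibria}

\begin{theorem}\label{th:up}
There is a constant $a$ such that, for all $I\ge2$ and $r\in(0,1]$, every symmetric equilibrium satisfies
\[
L\le a\Bigl(\exp\Bigl(-\frac I{a\log^3I}\Bigr)+r\sqrt t\,\log^3t\Bigr).
\]
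\end{theorem}

Theorems~\ref{th:low} and~\ref{th:up} together give the formula in the abstract. Its first $o(1)$ refers to $I\to\infty$ and its second to $r\to0$.

In a symmetric equilibrium we drop the index from $U$, $v$ and $u$. We generate the capital levels from independent \emph{labels} $s_1,\dots,s_I$, uniform on $(0,I]$. Company $j$ takes capital $c(s_j)$, where $c(\cdot)$ is the nonincreasing function with
\[
c(s)\ge\theta\iff s\le I\Pr(c_1\ge\theta).
\]
Lots are won by the smaller label. Let $\widetilde U(s)$ be the expected technical result of a company with label $s$. Its average over the labels that share one capital level $c$ is $U(c)$. By (\ref{eq:dev}),
\begin{equation}\label{eq:slack}
e(s):=v+rc(s)+\eta-\widetilde U(s)\ge0,\qquad\int_0^Ie(s)\,ds=I\eta\le rt^{-4}.
\end{equation}

The main estimate is the following. It is proved in Appendix B.

\begin{prop}\label{pr:fine}
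Suppose that a symmetric equilibrium has $r\lesssim\Pr(X>0)\lesssim rt^{10}$, and that $I/t$ exceeds a sufficiently large constant. Then $\E X\lesssim(tv+\sqrt t\,r)\log^3t$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{th:up}]
If company $j$ has the smallest label, then $X\le Z\le Y_j$. This follows from (\ref{eq:XY}), since $Y_j=1$ when at most one company enters. For $\tau>0$, no label lies in $(0,\tau]$ with probability at most $e^{-\tau}$. Since $Y_j$ is independent of $s_j$,
\begin{equation}\label{eq:crude}
L\le\tau\,\E Y_1+e^{-\tau},\qquad\Pr(X>0)\le\tau\Pr(Y_1>0)+e^{-\tau}.
\end{equation}
Integrating the bounds of Proposition~\ref{pr:basic}(a) and (c) gives $\E Y_1\lesssim u\log M$.

\emph{Case 1: $v\ge r$.} Take $\tau=3+\max(0,\log(1/u))$, so that $e^{-\tau}\le u\lesssim e^{-\tau}$. Then $L\lesssim u\tau\log I$. Since $Iu\le3Iv\le3\Pi L$, we get $\tau\gtrsim I/\log I$. Hence $L\lesssim\tau^2e^{-\tau}\lesssim e^{-\tau/2}$, which is within the first term.

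\emph{Case 2: $v<r$.} Take $\tau=t$. Then $rS\lesssim L\lesssim rt\log M\lesssim rt\log(2+S)$. So $S\lesssim t\log t$ and $M\lesssim t^3$. By (\ref{eq:crude}) and Proposition~\ref{pr:basic}(c),
\[
L\lesssim rt\log t,\qquad\Pr(X>0)\lesssim rt^{10}.
\]

Next we show that $L\lesssim\E X$. Only a sole entrant makes $Z$ differ from $X$. If its capital is at most $c^\circ$, then $X$ is at least a positive constant. The probability of a sole entrant with more capital is $I\Pr(c_1>c^\circ)\Pr(O_1)$. Here $\Pr(O_1)\lesssim r$ by Proposition~\ref{pr:basic}(a). Also $I\Pr(c_1>c^\circ)\kappa r\le\E X$ by Proposition~\ref{pr:basic}(d), because two or more entrants earn at most $X$ in total. So $L\lesssim\E X$. With Theorem~\ref{th:low}, this also gives $r\lesssim\Pr(X>0)$.

Let $A$ be a large constant. If $I\le At\log^3t$, then $t\gtrsim I/\log^3I$, and $L\lesssim e^{-t/2}$ is within the first term. Otherwise Proposition~\ref{pr:fine} and $v\le\Pi L/I$ give
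\[
L\le a\Bigl(\frac LA+r\sqrt t\log^3t\Bigr),
\]
with $a$ independent of $A$. It remains to take $A\ge2a$.
\end{proof}

\subsection{Profits and market failure}

\begin{theorem}\label{th:type}
There is a constant $a$ with the following properties.
\begin{itemize}
\item[(a)] Let $I\le t/(a\log t)$. In every equilibrium some company has positive profit, and insurance is offered with probability one. In a symmetric equilibrium all companies enter and have positive profit.
\item[(b)] Let the market be thin and $I\ge at\log^6t$. In every symmetric equilibrium all profits are zero, and the probability that no insurance is offered lies between $\exp(-at\log^6t)$ and $ar$.
\end{itemize}
\end{theorem}

The bounds in (b) do not depend on $I$. So the risk of market failure persists however many potential insurers there are.

\begin{proof}
(a) For large $a$ the condition makes the profit bound in Theorem~\ref{th:low} positive. A company with positive profit never stays out.

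(b) Let $\bar n=I\Pr(c_1>0)$ be the expected number of entrants. On $(0,\bar n]$ define $g(s)=\widetilde U(s)/(v+rc(s))$. Since $U(c)=v+rc$ at best replies, $\int_0^{\bar n}g=\bar n$.

First we check that $g\le3$. If $h=0$ or $c(s)\ge\theta_I$, this follows from (\ref{eq:slack}). Otherwise the company can be one of the sellers in a contested market only when $X>x_0$. Raising its capital by $h$ then keeps at least $2/3$ of its technical result, by Proposition~\ref{pr:mono}(a) and the assumption on the unit. As a sole entrant it loses nothing. Hence $\frac23\widetilde U(s)\le v+r(c(s)+h)\le2(v+rc(s))$.

Now we show that $g$ is small for large labels. In a contested market a seller with capital $c$ has $c\ge R_G(X)$, so it earns at most $cX/(\sqrt G-X)$. In a thin market any company, even a sole entrant, earns at most $c\bar x/(1-\bar x)$. Put $\Lambda=At\log^6t$ with $A\ge16$, and suppose that $I\ge12\Lambda$. By Chernoff's bound, at least $\Lambda/4$ rivals have labels in $(0,\Lambda]$, except with probability $e^{-\Lambda/16}$. In that event a company with label $s>\Lambda$ sells only if $G\ge\Lambda/4$. So for $s>\Lambda$,
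\[
g(s)\lesssim\frac1r\Bigl(\frac{\E[X\mid s_1=s]}{\sqrt\Lambda}+e^{-\Lambda/16}\Bigr).
\]
The conditional mean is nondecreasing in $s$, so its average over $(0,\bar n]$ is at most $L$. For large $A$, Theorem~\ref{th:up} gives $L\lesssim r\sqrt t\log^3t$, with a constant independent of $A$. Taking $A$ large enough, we obtain $\bar n=\int_0^{\bar n}g\le3\Lambda+\bar n/2$.

Thus $\bar n\le6\Lambda\le I/2$. Each company stays out with positive probability, so $v=0$. Nobody enters with probability $(1-\bar n/I)^I\ge e^{-12\Lambda}$. This probability is at most $\Pr(O_1)\lesssim r$.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have determined, up to lower order terms in the exponents, what a VaR constraint adds to premiums in the symmetric equilibria of the capital-then-premium game. No asymmetric equilibrium has a loading of smaller order in this sense. The loading has two parts. One is a rent that survives as capital becomes free, although the second period is as competitive as the constraint allows. It falls almost exponentially in the number of companies. The other part remains under unlimited entry, and it exceeds the cost-of-capital loading by a factor of about $\sqrt{\log(1/r)}$. In thin markets, the entry that removes the rent from symmetric equilibria also brings a risk that nobody supplies insurance.

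The results have limits. They use the normal approximation and the lowest second period premium, and other selections may change the incentives to hold capital. The upper bound is proved only for symmetric equilibria. Existence is established only when capital has a unit, however small. Apart from Remark~\ref{re:duo}, the constants are too crude for numerical use.

\section*{Appendix A}

Conditioning on a positive loading makes the labels dependent. The next proposition shows that their counts still concentrate.

\begin{prop}\label{pr:conc}
Consider a symmetric equilibrium with $\Pr(X>0)>0$. Let $\#W$ be the number of labels in an interval $W$, and let $\mu=\E[\#W\mid X>0]$. If $\mu\le\ell$, then $\Pr(\#W>2\ell\mid X>0)\le e^{-\ell/4}$. If $\mu=\ell$, then $\Pr(\#W<\ell/2\mid X>0)\le e^{-\ell/8}$.
\end{prop}

\begin{proof}
We have $X>0$ exactly when, for every $m\le I$, fewer than $m$ labels lie in $(0,I\Pr(c_1\ge1/\sqrt m)]$. Cut $(0,I]$ into cells at these endpoints and at those of $W$, and number the cells from the left. The cell counts are multinomial. The event $X>0$ says that they lie in a set $\mathcal J$ of nonnegative integer vectors with sum $I$, defined by upper bounds on initial sums.

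The set $\mathcal J$ is M-convex. This means that if $\xi,\zeta\in\mathcal J$ and $\xi_i>\zeta_i$, then for some $j$ with $\xi_j<\zeta_j$ we can move one unit of $\xi$ from $i$ to $j$ and stay in $\mathcal J$. If some $j>i$ has $\xi_j<\zeta_j$, take it, since no initial sum grows. Otherwise take the largest $j<i$ with $\xi_j<\zeta_j$. For $j\le k<i$ we have $\sum_{l>k}\xi_l>\sum_{l>k}\zeta_l$. So the $k$th initial sum of $\xi$ is below that of $\zeta$ and may grow by one.

We use three facts from \citet[Theorems 3.10, 2.10 and 2.25, and Example 2.3]{BH}.
\begin{itemize}
\item For an M-convex set $\mathcal J$, the polynomial $\sum_{\xi\in\mathcal J}\prod_lz_l^{\xi_l}/\xi_l!$ is Lorentzian.
\item Linear substitutions with nonnegative coefficients preserve this property.
\item If $\sum_kb_ky^kz^{I-k}$ is Lorentzian, then $b_k/\binom Ik$ is log-concave without internal zeros.
\end{itemize}
Substitute for $z_l$ the length of cell $l$, multiplied by $y$ if the cell lies in $W$ and by $z$ otherwise. Then $b_k$ is proportional to $\Pr(\#W=k\mid X>0)$. Since $1/(I-k)!$ is log-concave, so is $k!\,b_k$.

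A random variable $V$ with this last property is called ultra log-concave. If its mean is $\mu$, then by \citet[Corollary 1.1]{AMM},
\[
\Pr(V\ge\mu+s)\le e^{-s^2/(2(s+\mu))},\qquad\Pr(V\le\mu-s)\le e^{-s^2/(2\mu)}.
\]
Take $s=\ell$ and $s=\ell/2$ respectively.
\end{proof}

\section*{Appendix B}

We prove Proposition~\ref{pr:fine}. Applying Proposition~\ref{pr:target} to each group size separately loses too much. The idea is that a company with more capital is a seller in many groups at once, so its earnings bound the sum of many deviation payoffs. Put
\[
p=\Pr(X>0),\qquad Q=\lceil24t\rceil,\qquad\ell=120\log t,\qquad H=tv+\sqrt t\,r .
\]

\emph{Step 1: windows.} Let $s^*=I\Pr(c_1\ge\theta_Q)$. Since $\theta_Q=R_{4Q}(0)$, fewer than $4Q$ labels lie in $(0,s^*]$ when $X>0$. If $s^*\ge8Q$, Chernoff's bound gives $p\le e^{-s^*/8}$. As $p\gtrsim r$, we conclude that $s^*\lesssim t$. By the assumption on $I$ we may suppose that $s^*\le I/2$ and $12t\le I$.

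Given $X>0$, the expected number of labels in an interval $W$ is $\int_W\rho$, where $\rho(s)=\Pr(X>0\mid s_1=s)/p$. The function $\rho$ is nondecreasing and has integral $I$, so $\rho\le2$ on $(0,s^*]$. Cut $(0,s^*]$ into consecutive intervals $W_1,W_2,\dots$, closed on the right, which we call \emph{windows}. Each is \emph{full}, meaning that $\int_{W_k}\rho=\ell$, except that the last may have a smaller integral. There are $O(t)$ windows.

The lengths $|W_k|$ of the full windows are nonincreasing and lie in $[1,s^*]$. The numbers $\hat c_k=\sup_{W_k}c(\cdot)$ are nonincreasing and lie in $[\theta_Q,1]$. So the full windows split into $O(\log t)$ blocks of consecutive windows, in each of which $|W_k|$ and $\hat c_k$ vary by a factor of at most $2$. Call a window \emph{inner} if it is full and is not the first, second or last of its block. Only $O(\log t)$ windows are not inner.

Let $\mathcal G$ be the event that $X>0$, every window holds at most $2\ell$ labels, and every full window holds at least $\ell/2$. By Proposition~\ref{pr:conc},
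\begin{equation}\label{eq:bad}
\Pr(X>0,\text{ not }\mathcal G)\lesssim p\,t\,e^{-\ell/8}\lesssim rt^{-4}.
\end{equation}

\emph{Step 2: few group sizes matter in each window.} Fix $x\in(0,x_0]$. For $m\le Q$ put
\[
\lambda_m=I\Pr(c_1\ge R_m(x))\le s^*,\qquad E_m=\{X_1>x,\ m(c_{-1},x)=m\},\qquad d_m=\frac x{2m}\Pr(E_m).
\]
By Proposition~\ref{pr:target}, capital $R_m(x)$ earns at least $d_m$ in expectation from the event $E_m$. We say that $m$ \emph{belongs to} the window containing $\lambda_m$, or to $W_1$ if $\lambda_m=0$. Call $m\le Q$ \emph{relevant} if $m\le m_0+2\ell$, where $m_0$ is the least index belonging to the same window. Each window has at most $2\ell+1$ relevant indices. We claim that
\begin{equation}\label{eq:count}
\Pr(X>x)\le\frac4x\sum_{m\text{ relevant}}m\,d_m+O(r).
\end{equation}

By Chernoff's bound, the number of labels in $(0,12t]$ lies between $6t$ and $24t$, except with probability $O(r)$. Suppose that this holds, together with $\mathcal G$ and $X>x$. Take any company $j$ with $s_j\le12t$, and let $m=m(c_{-j},x)$. We show that $m$ is relevant.

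If $m$ exceeded the rank of $s_j$ among the labels, some company with a larger label would have capital at least $R_m(x)$. So would $j$, and a group of size $m$ would be solvent at $x$. Hence $m\le Q$. Next, at least $m-1$ rivals of $j$ have labels up to $\lambda_m$. At most $m_0-1$ have labels up to $\lambda_{m_0}$, because $X>x$. So one window holds at least $m-m_0$ labels, and $m\le m_0+2\ell$.

Thus at least $6t$ companies $j$ have $s_j\le12t$, $X_j>x$ and a relevant $m(c_{-j},x)$. By independence, the expected number of such companies is $12t\sum_{m\text{ relevant}}\Pr(E_m)$. Markov's inequality and (\ref{eq:bad}) give (\ref{eq:count}).

\emph{Step 3: two equilibrium inequalities.} Let $\psi$ be the technical result of each seller, and let $s_{\rm last}$ be the largest label of a seller. A sole entrant counts as a seller here. Capital $1$ is never chosen, so almost surely $\psi>0$ implies $X>0$. Put
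\[
V_k=\E[\psi;\ \mathcal G,\ s_{\rm last}\in W_k].
\]
If $s_{\rm last}$ lies in a later window than a full window $W_k$, every company with a label in $W_k$ earns $\psi$. By (\ref{eq:slack}),
\begin{equation}\label{eq:ride}
\frac\ell2\sum_{l>k}V_l\le\int_{W_k}\widetilde U\le|W_k|\,(v+r\hat c_k+\eta).
\end{equation}

Now let $m$ belong to $W_k$ with $k\ge2$. Give company $1$ a label $s\in W_{k-1}$, so that $c(s)\ge R_m(x)$, and let it lower its capital to $R_m(x)$. If $s_{\rm last}>\lambda_m$ before the change, its technical result is unchanged, by Proposition~\ref{pr:mono}(b). By Proposition~\ref{pr:target}, this event is disjoint from $E_m$. Hence
\[
U(R_m(x))\ge d_m+\widetilde U(s)-\E[\psi;\ s\le s_{\rm last}\le\lambda_m\mid s_1=s].
\]
On the other hand $U(R_m(x))\le v+rc(s)+\eta=\widetilde U(s)+e(s)$. Integrating over $s\in W_{k-1}$, we get
\[
|W_{k-1}|\,d_m\le I\eta+\E[\psi\cdot\#W_{k-1};\ s_{\rm last}\in W_{k-1}\cup W_k].
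\]
We have $\#W_{k-1}\le2\ell$ on $\mathcal G$, and $\psi\cdot\#W_{k-1}\le4Q\Pi$ whenever $X>0$. So (\ref{eq:slack}) and (\ref{eq:bad}) give
\begin{equation}\label{eq:down}
d_m\le\frac{2\ell}{|W_{k-1}|}(V_{k-1}+V_k)+O(rt^{-3}).
\end{equation}

\emph{Step 4: summation.} Take a block with first window $W_b$. Let $m$ belong to one of its inner windows $W_k$. Then $1/\sqrt m\ge R_m(x)\ge\hat c_{k+1}\ge\hat c_b/2$. So $m\le\bar m:=\min(Q,4/\hat c_b^2)$, and
\[
\bar m\,(v+r\hat c_b+\eta)\le Q(v+\eta)+2r\sqrt Q\lesssim H .
\]
Since $|W_{k-1}|\ge|W_b|/2$ and $k-1>b$, inequality (\ref{eq:ride}) for $W_b$ gives
\[
\sum_{k}\frac{2\ell}{|W_{k-1}|}(V_{k-1}+V_k)\le16\,(v+r\hat c_b+\eta),
\]
where the sum runs over the inner windows of the block. By (\ref{eq:down}), these windows contribute $O(\ell H)$ to the sum in (\ref{eq:count}), apart from error terms. The error terms of all blocks add up to $O(Q^2rt^{-3})=O(r)$.

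For a window that is not inner, we use
\[
m\,d_m\le m\,U(R_m(x))\le Q(v+\eta)+r\sqrt Q\lesssim H .
\]
So each such window also contributes $O(\ell H)$. There are $O(\log t)$ blocks and $O(\log t)$ such windows. Therefore (\ref{eq:count}) yields
\[
\Pr(X>x)\lesssim\frac{H\log^2t}x\qquad\text{for }0<x\le x_0 .
\]
With $x_1=x_0t^{-10}$ we conclude that
\[
\E X\le x_1p+\int_{x_1}^{x_0}\Pr(X>x)\,dx+\Pr(X>x_0)\lesssim H\log^3t .
\]
This proves Proposition~\ref{pr:fine}. \qed

\begin{thebibliography}{99}

\bibitem[Aravinda et al.(2022)]{AMM} Aravinda, H., Marsiglietti, A., Melbourne, J. (2022). Concentration inequalities for ultra log-concave distributions. \emph{Studia Mathematica} 265. Numbering as in arXiv:2104.05054.

\bibitem[Blume(2003)]{Blume} Blume, A. (2003). Bertrand without fudge. \emph{Economics Letters} 78, 167--168.

\bibitem[Br\"and\'en and Huh(2020)]{BH} Br\"and\'en, P., Huh, J. (2020). Lorentzian polynomials. \emph{Annals of Mathematics} 192, 821--891. Numbering as in arXiv:1902.03719.

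\bibitem[Cabon-Dhersin and Drouhin(2020)]{CD} Cabon-Dhersin, M.-L., Drouhin, N. (2020). A general model of price competition with soft capacity constraints. \emph{Economic Theory} 70.

\bibitem[Dastidar(1995)]{Dastidar} Dastidar, K. G. (1995). On the existence of pure strategy Bertrand equilibrium. \emph{Economic Theory} 5, 19--32.

\bibitem[Diamond(1971)]{Diamond} Diamond, P. A. (1971). A model of price adjustment. \emph{Journal of Economic Theory} 3, 156--168.

\bibitem[Dutang et al.(2013)]{Dutang} Dutang, C., Albrecher, H., Loisel, S. (2013). Competition among non-life insurers under solvency constraints: A game-theoretic approach. \emph{European Journal of Operational Research} 231, 702--711.

\bibitem[Finner(1992)]{Finner} Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. \emph{Annals of Probability} 20, 1893--1901.

\bibitem[Gelder et al.(2022)]{GKR} Gelder, A., Kovenock, D., Roberson, B. (2022). All-pay auctions with ties. \emph{Economic Theory} 74.

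\bibitem[Harris(1960)]{Harris} Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society} 56, 13--20.

\bibitem[Kreps and Scheinkman(1983)]{KS} Kreps, D. M., Scheinkman, J. A. (1983). Quantity precommitment and Bertrand competition yield Cournot outcomes. \emph{Bell Journal of Economics} 14, 326--337.

\bibitem[Loomis and Whitney(1949)]{LW} Loomis, L. H., Whitney, H. (1949). An inequality related to the isoperimetric inequality. \emph{Bulletin of the American Mathematical Society} 55, 961--962.

\bibitem[Nash(1951)]{Nash} Nash, J. (1951). Non-cooperative games. \emph{Annals of Mathematics} 54, 286--295.

\bibitem[Polborn(1998)]{Polborn} Polborn, M. K. (1998). A model of an oligopoly in an insurance market. \emph{Geneva Papers on Risk and Insurance Theory} 23, 41--48.

\bibitem[Schliephake and Kirstein(2013)]{SK} Schliephake, E., Kirstein, R. (2013). Strategic effects of regulatory capital requirements in imperfect banking competition. \emph{Journal of Money, Credit and Banking} 45, 675--700.

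\bibitem[Sharkey and Sibley(1993)]{SS} Sharkey, W. W., Sibley, D. S. (1993). A Bertrand model of pricing and entry. \emph{Economics Letters} 41, 199--206.

\bibitem[Varga and \'Agoston(2024)]{VA} Varga, V., \'Agoston, K. Cs. (2024). Bertrand oligopoly in insurance markets with Value at Risk constraints. arXiv preprint, April 2024.

\bibitem[Wambach(1999)]{Wambach} Wambach, A. (1999). Bertrand competition under cost uncertainty. \emph{International Journal of Industrial Organization} 17, 941--951.

\end{thebibliography}

\end{document}
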